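# Stabilization of Transport Networks with Finite-Valued Actuators: The Exact Region of Quantization Levels, for Known and for Uncertain Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of transport equations with a measured state and several boundary actuators. Actuator $i$ takes only $N_i$ values, and these can be rescaled only with a dwell time. For linear networks with known speeds that admit a stabilizing linear feedback with finitely many delays, we determine all tuples $(N_i)$, $N_i\ge2$, that permit exponential stabilization in the supremum norm. There is one inequality for each subset of actuators. Necessity holds for arbitrary controllers. Sufficiency holds for any prescribed levels of both signs, applied to the plant with no decoder. Under a matching condition, the same region governs predictor-feedback stabilization of a globally Lipschitz nonlinear system driven by the network. For networks with at most one actuator per line, each acting on its own line, we also determine the exact region under arbitrarily small unknown fluctuations of the speeds. It can be far smaller: in one example relays suffice at known speeds, whereas identical actuators need 1001 levels under any fluctuation.

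## 1. Introduction

A long input delay can be modeled as a transport equation and compensated by predictor feedback (Krstic, 2010). Koudohode and Bekiaris-Liberis (2024, 2025) combined this approach with the zooming quantizers of Brockett and Liberzon (2000), first for linear and then for globally Lipschitz plants. Their results ask for a Lipschitz quantizer with a large enough ratio of range to error. For a real quantizer that ratio is essentially the number of levels. This raises the question of how many levels a transport system needs. For a pure delay line two suffice, because the zoom can produce any piecewise constant input. When the transported quantity is reflected or recycled, however, a continuum of material points must be corrected separately while sharing one zoom value.

Sufficient conditions for quantized control of hyperbolic systems are given by Espitia et al. (2017), Tanwani et al. (2017) and Bekiaris-Liberis (2020). In finite dimensions, exact conditions are provided by the data-rate theorem (Nair and Evans, 2004; Tatikonda and Mitter, 2004) and by its version for several sensors (Matveev and Savkin, 2005). Those theorems let a decoder turn blocks of symbols into real-valued controls. Here the symbols themselves drive the plant. The resulting covering problem resembles that of finding interior points of self-affine sets, where the sufficient conditions of Feng and Feng (2022) are stronger than the volume condition. The quantities in our criterion are Mahler measures, which Lind et al. (1990) identified as entropies of algebraic $\mathbb Z^d$-actions.

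We prove two theorems. Assuming a nominal linear feedback exists, Theorem 1 gives the exact set of level tuples for a linear network with arbitrary known travel times. It also covers a nonlinear plant in cascade, under a matching condition. Theorem 2 concerns networks in which each actuator acts on its own line. It shows that any uncertainty in the speeds replaces this set by a spectral-radius condition, and that memoryless rounding is then optimal. All our quantizers are discontinuous and finite-valued. The zoom schedule of Theorem 1 comes from a probabilistic existence proof, and its overshoot may be very large.

Section 2 formulates the problem and the control law. Section 3 treats known speeds, Section 4 treats uncertain speeds, and Section 5 concludes.

*Notation:* $|\cdot|$ denotes the Euclidean norm or the cardinality, and $\|u\|_\infty=\max_i\operatorname{ess\,sup}_x|u_i(x)|$. The $i$-th unit vector is $\mathbf 1_i$. A step function has finitely many pieces on each bounded interval. The letter $C$ denotes constants that may change from line to line. For vectors $v_j$ we write $\Sigma_A=I+\sum_{j\in A}v_jv_j^\top$, and we often use
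$$v^\top\Sigma_A^{-1}v=\min\Big\{|c|^2+|e|^2: v=\sum_{j\in A}c_jv_j+e\Big\},\qquad \frac{\det(\Sigma_A+vv^\top)}{\det\Sigma_A}=1+v^\top\Sigma_A^{-1}v. \tag{1}$$

## 2. Problem Formulation and Control Design

### 2.1 Transport Networks Driving Nonlinear Systems

Consider $q$ lines with travel times $\tau_i>0$ and $p$ inputs,
$$\partial_tu_i=\tau_i^{-1}\partial_xu_i,\quad x\in[0,1],\qquad u(1,t)=Ku(0,t)+BU(t), \tag{2}$$
with $u_0\in L^\infty$. The network may drive the plant
$$\dot X(t)=f(X(t),u_1(0,t)). \tag{3}$$
The system of Koudohode and Bekiaris-Liberis (2025) is the case $q=p=1$, $K=0$, $B=1$.

Let $\Gamma=\sum_i\mathbb Z\tau_i\cong\mathbb Z^d$. Put $\langle\gamma\rangle=\min\{\max_i|n_i|:\gamma=\sum n_i\tau_i\}$, and $\langle\gamma\rangle=\infty$ for $\gamma\notin\Gamma$. The *distance* between times $t$ and $s$ is $\langle t-s\rangle$.

Let $\mathcal R$ be the ring of finite real sums $g=\sum_{\gamma\in\Gamma} g_\gamma e_\gamma$, where $(e_\gamma y)(t)=y(t-\gamma)$. It is a Laurent polynomial ring in $d$ variables, so it has unique factorization. The *radius* of $g$ is the largest $\langle\gamma\rangle$ with $g_\gamma\ne0$. We call $g$ *monic* if $g=1+\sum_{\gamma>0}g_\gamma e_\gamma$.

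With $u_i(x,t)=z_i(t-(1-x)\tau_i)$, system (2) becomes
$$Qz=BU\quad(t\ge0),\qquad Q=I-K\operatorname{diag}(e_{\tau_i}). \tag{4}$$
The *history* is the restriction of $z$ to $t<0$. Its entries that $u_0$ does not specify do not affect (4) and may be set to zero.

**Assumption 1.** There are $\alpha>0$ and a matrix $\Phi$ over $\mathcal R$, with positive delays only, such that the solutions of (4) with $U=\Phi z$ satisfy $|z(t)|\le Ce^{-\alpha t}\sup_{s<0}|z(s)|$.

**Assumption 2** (used only for the cascade)**.** We have $K=BK_0$ for some $K_0$, and the first row of $B$ is nonzero. The map $f$ and a feedback $\kappa$ are globally Lipschitz and vanish at the origin. The system $\dot X=f(X,\kappa(X))$ is globally exponentially stable with rate $\alpha_f$.

Assumption 2 implies Assumption 1 for every $\alpha$, with $\Phi=-K_0\operatorname{diag}(e_{\tau_i})$.

### 2.2 Properties of the Quantizers

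Let $N=(N_1,\dots,N_p)$. An input is *$N$-level with dwell time $h>0$* if there are switching times, at least $h$ apart, between which each $U_i$ takes at most $N_i$ values. The input may jump among these values in any measurable way.

An *$N$-level controller* is any assignment of such an input to each initial state, with a common $h$. It *achieves rate $\sigma$* if, for some $C$,
$$\|u(\cdot,t)\|_\infty\le Ce^{-\sigma t}\|u_0\|_\infty\quad\text{for all }u_0\text{ and }t\ge0. \tag{5}$$

Our designs have the special form
$$U_i(t)=c_i(t)+\mu_i(t)a_i(t),\qquad a_i(t)\in\mathcal A_i. \tag{6}$$
Here $\mathcal A_i$ is any given set of $N_i$ real numbers containing both signs. The zoom $\mu_i\ge0$ and the center $c_i$ are step functions. The center is used only for the cascade.

For $g\in\mathcal R$ and $\sigma\in\mathbb R$, let $\hat g_\sigma(\chi)=\sum g_\gamma e^{\sigma\gamma}\chi(\gamma)$, where $\chi$ ranges over the character group $\mathbb T^d$ of $\Gamma$. With normalized Haar measure, define
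$$\|g\|_\sigma^2=\int|\hat g_\sigma|^2=\sum g_\gamma^2e^{2\sigma\gamma},\qquad \mathcal M_\sigma(g)=\exp\int\log|\hat g_\sigma| .$$
Let $g$ be monic. The last integral is subharmonic in complex $\sigma$ and independent of $\operatorname{Im}\sigma$, so it is convex in real $\sigma$. It vanishes for very negative $\sigma$, as the power series of the logarithm shows. Hence $\mathcal M_\sigma(g)$ is at least $1$, is continuous and nondecreasing in $\sigma$, and is strictly increasing where it exceeds $1$.

For $S\subset\{1,\dots,p\}$, let $B_{S^c}$ consist of the columns $b_j$ of $B$ with $j\notin S$. Define
$$P_S=\text{the monic gcd of the }q\times q\text{ minors of }[\,Q\ \ B_{S^c}],\qquad N_S=\prod_{i\in S}N_i .$$
Thus $P_S$ describes the dynamics that the actuators outside $S$ cannot influence. For the full set, $P_S=P:=\det Q$. Let
$$\sigma_*=\sup\{\sigma:\ \mathcal M_\sigma(P_S)<N_S\text{ for all }S\neq\emptyset\}.$$

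### 2.3 Quantized Predictor-Feedback Law

A *schedule* consists of a period $T_*$, a step function $\mu_*$ on $[0,T_*)$, and a rule $a_*(t,v)\in\prod_i\mathcal A_i$ for profiles with $\|v\|_\infty\le1$. The rule is a Borel function of $t$ and of the history of $v$ at finitely many fixed translates of $t$. With $\beta_j=\|u(\cdot,jT_*)\|_\infty$, we apply on $[jT_*,(j+1)T_*)$
$$c=0,\qquad\mu(t)=\beta_j\mu_*(t-jT_*),\qquad a(t)=a_*\big(t-jT_*,\,u(\cdot,jT_*)/\beta_j\big), \tag{7}$$
where $0/0=0$.

For the cascade, let $\hat X(t)=X(t+\tau_1)$ be the predictor state. It is computed by integrating (3) from $X(t)$ along $u_1(\cdot,t)$. Choose $b_0$ with $(Bb_0)_1=1$ and a sampling step $h_s$ dividing $T_*$. Let $\bar u$ solve (2) with input $c$ and zero initial state, where
$$c(t)=b_0\,\kappa\big(\hat X(h_s\lfloor t/h_s\rfloor)\big)-K_0\bar u(0,t). \tag{8}$$
The signals $\mu$ and $a$ are then given by (7) with $u-\bar u$ in place of $u$.

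## 3. Stability Under Input Quantization

**Theorem 1.** *Let Assumption 1 hold and let all $N_i\ge2$. Some $N$-level controller achieves a positive rate for (2) if and only if*
$$\prod_{i\in S}N_i>\mathcal M_0(P_S)\qquad\text{for every nonempty }S\subset\{1,\dots,p\}. \tag{9}$$
*More precisely:*

*(a) If $0<\sigma<\min\{\sigma_*,\alpha\}$, then for any alphabets as in (6) there is a schedule for which (2), (6), (7) has a unique solution, and (5) holds.*

*(b) If $\sigma>\sigma_*$, no $N$-level controller achieves rate $\sigma$, even if (5) is required only for smooth $u_0$.*

*(c) Under Assumption 2, condition (9) is also necessary and sufficient for global exponential stabilization of (2), (3). For $0<\sigma<\min\{\sigma_*,\alpha_f\}$, the law (6)–(8) with a suitable schedule and small $h_s$ gives*
$$|X(t)|+\|u(\cdot,t)\|_\infty\le Ce^{-\sigma t}(|X_0|+\|u_0\|_\infty).$$

The proof uses six lemmas. Lemma 1 constructs inputs of small energy whose effect dies out in finite time, and Lemma 2 deduces necessity. Lemmas 3–5 construct zoom values on a finite set of times. Lemma 6 assembles them into a schedule.

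Put $\tau=\sum_i\tau_i$, which bounds the delays in $P$ and $\operatorname{adj}Q$. A set $F\subset[0,\infty)$ is *closed* if $t\in F$ and $t-\tau_i\ge0$ imply $t-\tau_i\in F$. The solution on a closed set depends only on the history and on the input on that set.

A *relation* is a pair $(y,g)\in\mathcal R^q\times\mathcal R^p$ with $Qy=Bg$. *Placing* it at time $t$ gives the state $s\mapsto y_{s-t}$ and the input $s\mapsto g_{s-t}$. They solve (4) with zero history if they vanish at negative times. The *basic relation* of input $i$ is $(\operatorname{adj}(Q)b_i,\,P\mathbf 1_i)$.

**Lemma 1.** *Let $\sigma$ range over a compact interval with right endpoint $\sigma_0$.*

*(a) There is $c>0$ such that, for all $\sigma$ and integers $l\ge1$, some $\phi\in\mathcal R$ of radius at most $Cl$ satisfies $\|\phi\|_\sigma\le Cl$ and $\|1-P\phi\|_\sigma\le Cl^{-c}$. If $\sum_{\gamma>0}|P_\gamma|e^{\sigma\gamma}\le1/2$, then $\phi$ can be taken monic.*

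*(b) Let $i\in S$ and $\varepsilon>0$. For every $\sigma$ there is a relation $(y,g)$ with $g_i$ monic, $g_j=0$ for $j\in S\setminus\{i\}$, and*
$$\|g\|_\sigma\le(1+\varepsilon)\,\mathcal M_{\sigma_0}(P_S)/\mathcal M_{\sigma_0}(P_{S\setminus\{i\}}).$$
*Its radius and coefficients are bounded uniformly in $\sigma$. The ratio of Mahler measures is at least $1$.*

*Proof.* (a) We may assume $P\ne1$. Approximating a basis of $\Gamma$ by rationals gives a homomorphism $\Gamma\to\mathbb Z$ that maps the nonzero exponents of $P$ into $\{1,\dots,n_0\}$ for some $n_0$. It defines a circle subgroup of $\mathbb T^d$. On each coset of that circle, $\hat P_\sigma=\prod_j(1-\alpha_j\zeta)$ with $|\zeta|=1$ and at most $n_0$ factors. If $|\hat P_\sigma|\le s<1$, some factor has modulus at most $s^{1/n_0}$. Hence $\{|\hat P_\sigma|\le s\}$ has measure at most $n_0s^{1/n_0}$.

Let $C'$ bound all $|\hat P_\sigma|^2$, and set
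$$\hat\phi_\sigma=\frac{\overline{\hat P_\sigma}}{C'}\sum_{j<l}\big(1-|\hat P_\sigma|^2/C'\big)^j.$$
Then $1-\hat P_\sigma\hat\phi_\sigma=(1-|\hat P_\sigma|^2/C')^l$, and the measure bound with $s=l^{-1/4}$ gives the claim. In the last case of the statement take $\phi=\sum_{j<l}(1-P)^j$.

(b) Let $\mathcal C_S$ be the cokernel of $[Q\ B_{S^c}]$. Let $\mathcal J\subset\mathcal R$ be the annihilator of the class of $b_i$ in $\mathcal C_S$. It contains $P$, and
$$0\to\mathcal R/\mathcal J\to\mathcal C_S\to\mathcal C_{S\setminus\{i\}}\to0$$
is exact. Localize at any prime element. Over the resulting discrete valuation ring, the length of a torsion cokernel is the valuation of the gcd of the maximal minors, and lengths add. Therefore $g^0:=\gcd\mathcal J=P_S/P_{S\setminus\{i\}}$. It is monic, which gives the last assertion. Write $\mathcal J=g^0\mathcal J'$. The ideal $\mathcal J'$ has gcd $1$ and contains the monic element $P'=P/g^0$.

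In the next two steps we rescale $e_\gamma$ by $e^{\sigma_0\gamma}$ and so assume $\sigma_0=0$.

*First, some monic $g^1$ makes $\|g^0g^1\|_0$ exceed $\mathcal M_0(g^0)$ by as little as we wish.* This is part of the Szegő theorem of Helson and Lowdenslager (1958), and the proof is short. For $\eta>0$, expand $\log(|\hat g^0_0|^2+\eta)=\sum c_\gamma\chi(\gamma)$. The coefficients are real, even and summable. The series $g^1=\exp(-\sum_{\gamma>0}c_\gamma e_\gamma)$ satisfies $\|g^0g^1\|_0^2\le e^{c_0}$. Let $\eta$ be small and truncate the series.

*Second, $\mathcal J'$ contains monic elements $g^2$ with $\|g^2-1\|_0$ arbitrarily small.* This is clear if $\mathcal J'=\mathcal R$. Otherwise $\mathcal R/\mathcal J'$ has Krull dimension at most $d-2$. By the growth of the Hilbert function, the classes $v_\gamma$ of the $e_\gamma$ with $\langle\gamma\rangle\le C\ell$ span a space of dimension $O(\ell^{d-2})$.

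Start from the ball $\langle\gamma\rangle\le\ell$ and repeatedly add nonzero exponents of $P'$, stopping once the value exceeds $\ell\tau$. Let $D$ be the set of points obtained that are at most $\ell\tau$, and let $D'$ be the remaining ones. All have $\langle\gamma\rangle=O(\ell)$, and $|D|\ge\ell^d/C$. Since $P'\in\mathcal J'$ is monic, every $v_\gamma$ with $\gamma\in D$ is a combination of those in $D'$ with coefficients $e^{O(\ell)}$.

Norm their span by the least Euclidean norm of such coefficients. Then $\det\Sigma_D\le e^{O(\ell^{d-1})}$. Insert the vectors in decreasing order of $\gamma$ and use (1). For some $\gamma$ we obtain $v_\gamma=\sum_{\gamma'>\gamma}c_{\gamma'}v_{\gamma'}$ with $|c|^2=O(1/\ell)$. Shifting by $-\gamma$ gives $g^2$.

Now $g_i=g^0g^1g^2\in\mathcal J$ is monic, and we can arrange $\|g_i\|_\sigma\le\|g_i\|_{\sigma_0}\le(1+\varepsilon/2)\mathcal M_{\sigma_0}(g^0)$. By the definition of $\mathcal J$, it extends to a relation with $g_j=0$ on $S\setminus\{i\}$. For $j\notin S$, subtract $g_j\phi$ times the basic relation of input $j$. This replaces $g_j$ by $g_j(1-P\phi)$, which by (a) is as small as needed for a fixed large $l$. ∎

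**Lemma 2.** *Let $\mathcal M_\sigma(P_S)>N_S$, where $S$ may be empty. For all $C_*,h>0$ there is a smooth $u_0$ with $\|u_0\|_\infty\le1$ and the following property. No measurable input whose components in $S$ are $N_i$-level with dwell time $h$ gives $\|u(\cdot,t)\|_\infty\le C_*e^{-\sigma t}$ for all $t$.*

*Proof.* Let $k$ be a large integer. Constants below do not depend on $k$. Put $H_\ell=\{\gamma\in[-\tau,0):\langle\gamma\rangle\le\ell\}$, and let $F$ be the smallest closed set containing $H_\ell+\{\tau,\dots,k\tau\}$.

For some $\ell_0$ depending on $k$ but not on $\ell$, the set $H=H_{\ell+\ell_0}$ contains all history times read by $F$. It also contains each layer $F\cap[(j-1)\tau,j\tau)$ shifted by $-j\tau$. Since $|H_\ell|$ grows polynomially, we can choose $\ell$ with $r:=|H|\le2|H_\ell|$. Then $kr/2\le|F|\le kr$.

Multiply all values at time $\gamma$ by $e^{\sigma\gamma}$. The state on $F$ produced by a history $x\in\mathbb R^{qr}$ and by inputs $v$ in the channels $S^c$ is $\mathsf Hx+\mathsf Gv$. For $0<\varepsilon<1$ define $\Omega$ by
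$$x^\top\Omega x=\min_v\big(|x|^2+|v|^2+\varepsilon^2|\mathsf Hx+\mathsf Gv|^2\big).$$
Taking a Schur complement gives
$$\det\Omega=\frac{\det(I+\varepsilon^2\mathsf H\mathsf H^\top+\varepsilon^2\mathsf G\mathsf G^\top)}{\det(I+\varepsilon^2\mathsf G^\top\mathsf G)}\ge\frac{\varepsilon^{2qr}\det(I+\mathsf H\mathsf H^\top)}{\det(I+\varepsilon^2\mathsf G^\top\mathsf G)}.$$

Write the rows of the weighted operator $Q$ indexed by $F$ as $[Q_F\ Q_H]$. Then $\det Q_F=1$ and $\mathsf H=-Q_F^{-1}Q_H$. So $\det(I+\mathsf H\mathsf H^\top)$ is the determinant of the compression of $QQ^*$ to $F$. Apply Jensen's inequality to the spectral measure of $QQ^*$ at each eigenvector of this compression, and sum. The result is $\det(I+\mathsf H\mathsf H^\top)\ge\mathcal M_\sigma(P)^{2|F|}$.

For the denominator, list $S^c$ as $i_1,i_2,\dots$. Take the relation of Lemma 1(b) for $i_j$ and $S\cup\{i_1,\dots,i_j\}$, with $\sigma_0=\sigma$. Let $\theta_0$ exceed the absolute values of all their exponents. Place each relation at each $\gamma\in F$, using the basic relation instead at the $O(r)$ points $\gamma<\theta_0$.

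Restricted to $F$, these inputs form a unit triangular basis when the indices $(\gamma,i_j)$ are ordered by $\gamma+j\theta_0$. Apply Hadamard's inequality in this basis. The Mahler ratios telescope to $\mathcal M_\sigma(P)/\mathcal M_\sigma(P_S)$. With accurate relations and then a small $\varepsilon$, we obtain a fixed $M>N_S$ such that
$$\det\Omega\ge C^{-r}M^{2|F|}.$$

For any fixed $C'$, the ellipsoid $\mathcal E=\{x^\top\Omega x\le C'kr\}$ thus has volume at most $(Ck)^{qr/2}M^{-|F|}$. Take a maximal family of histories $x^1,\dots,x^J$, with unweighted entries in $[0,1]$, whose differences lie outside $\mathcal E$. The sets $x^j+\mathcal E$ cover the cube of such histories. For large $k$ it follows that
$$J\ge(Ck)^{-qr/2}M^{|F|}>(|F|+1)N_S^{|F|}.$$

Choose $0<\eta<h$ such that the intervals $\gamma+(0,\eta)$, $\gamma\in H$, are disjoint and lie in $[-\tau,0)$. Choose disjoint closed intervals $I_1,\dots,I_J\subset(0,\eta)$ of positive length. Let $u_0$ come from a smooth history, with entries in $[0,1]$, that equals $x^j(\gamma)$ on $\gamma+I_j$.

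Suppose an input as in the statement exists. Pick $t_j\in I_j$ such that (4) and the decay bound hold at all times $t_j+F$. Switching times cut $(0,\eta)$ into at most $|F|+1$ pieces, on each of which $(U_i(t+\gamma))_{i\in S,\gamma\in F}$ takes at most $N_S^{|F|}$ values. So two of the $t_j$ give the same vector.

The difference of the two trajectories is driven only by the channels $S^c$, and its weighted entries are bounded. Equation (4) then bounds $B_{S^c}v$, so $v$ can be chosen with bounded entries. Thus the difference of the two histories lies in $\mathcal E$ if $C'$ is large in terms of $C_*$. This is a contradiction. ∎

The next lemma is the main step. It uses a second moment, as in the study of random subset sums (Karmarkar et al., 1986). The dimension is allowed to grow with the number of summands.

**Lemma 3.** *Fix $\theta\in(1/2,1)$ and finitely many alphabets, each with at least two points and with gaps at least $1$. Let $m$ be large and $\lambda=(\log m)^{-2}$. Let $v_j\in\mathbb R^r$, $j\in\mathcal I$, with $r,|\mathcal I|\le m$. Assign to each $j$ one of the alphabets, of size $N_j$. Suppose that*

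*(i) $v_j^\top\Sigma_{\mathcal I}^{-1}v_j\le\lambda$ for all $j$;*

*(ii) $\det\Sigma_{\mathcal I}\le\det\Sigma_{\mathcal I\setminus A}\prod_{j\in A}(\theta N_j)^2$ for all $A\subset\mathcal I$.*

*Then there is a random pair $(\mu,b)\in[0,m]^{\mathcal I}\times\mathbb R^r$ with the following property. For each $x$ with $x^\top\Sigma_{\mathcal I}^{-1}x\le\lambda$, with probability at least $3/4$ some word $a$ satisfies $|x+\sum_j\mu_ja_jv_j-b|\le m$.*

*Proof. Step 1: the distribution.* Let the $\mu_j$ be absolute values of independent standard Gaussians. Let $G$ be the density of $\mathcal N(0,I/2)$, and let $\psi_\mu(b)$ be the average of $G(b-\sum\mu_ja_jv_j)$ over all words.

For independent uniform words $a,a'$, put $s_j=(a_j-a_j')^2$ and $\Sigma(s)=I+\sum s_jv_jv_j^\top$. The $s_j$ are independent. Each is zero with probability $1/N_j$ and otherwise lies in $[1,C]$. Given $s$, the variables $\mu_j(a_j-a'_j)$ are independent Gaussians. Hence
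$$\mathbb E\int\psi_\mu(b)\psi_\mu(b-x)\,db=(2\pi)^{-r/2}\,\mathbb E\big[\det\Sigma(s)^{-1/2}e^{-x^\top\Sigma(s)^{-1}x/2}\big]. \tag{10}$$

Let $Z$ be this quantity at $x=0$. Give $(\mu,b)$ the density $\psi_\mu(b)^2/Z$ relative to the law of $\mu$ times Lebesgue measure. Let $\mathbb P_*$ be the law of $s$ reweighted by $\det\Sigma(s)^{-1/2}$. Put $\varepsilon=(1-\theta)/2$ and $\varepsilon_0=\varepsilon/2$. We claim that
$$\mathbb P_*\{\Sigma(s)\not\succeq\varepsilon_0\Sigma_{\mathcal I}\}=o(1)\qquad(m\to\infty). \tag{11}$$

Given (11), formula (10) yields $\mathbb E\int(\psi_\mu(b)-\psi_\mu(b-x))^2db=o(Z)$. The term $s=0$ shows that $Z\ge C^{-m}\int G^2$.

Let $\mathcal D_\mu$ be the $m$-neighborhood of the sums $\sum\mu_ja_jv_j$. By Jensen's inequality and a Gaussian tail bound,
$$\int_{\mathcal D_\mu^c}\psi_\mu^2\le\int_{|b|>m}G^2\le2^{m/2}e^{-m^2}\int G^2=o(Z).$$
Since $\psi_\mu(b)^2\le2\psi_\mu(b-x)^2+2(\psi_\mu(b)-\psi_\mu(b-x))^2$, the probability that $b-x\notin\mathcal D_\mu$ is $o(1)$. The probability that $\max\mu_j>m$ is at most $2C^mme^{-m^2/2}$, because $\int\psi_\mu^2\le\int G^2$. Conditioning on $\max\mu_j\le m$ proves the lemma. It remains to prove (11).

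*Step 2: reduction to independent erasures.* A tilde denotes normalization: $\tilde v_j=\Sigma_{\mathcal I}^{-1/2}v_j$ and $\tilde\Sigma=\Sigma_{\mathcal I}^{-1/2}\Sigma\,\Sigma_{\mathcal I}^{-1/2}$. Let $\ell_i$ be the eigenvalues of $\tilde\Sigma(s)$. Then $\det\tilde\Sigma(s)^{-1/2}=Y_0Y$, where
$$Y_0=\prod_i\max\{\ell_i,\varepsilon_0\}^{-1/2},\qquad Y=\prod_i\max\{1,\varepsilon_0/\ell_i\}^{1/2}.$$
The event in (11) is $\{Y>1\}$, and $Y$ is nonincreasing in $s$.

By (i), increasing one $s_j$ raises the eigenvalues by at most $C\lambda$ in total. It therefore changes $\log Y_0$ by $O(\lambda)$. Under the law reweighted by $Y_0$ alone, the conditional probability of $s_j=0$ given the other coordinates is thus at most
$$e^{O(\lambda)}/N_j\le(1-\varepsilon)/(\theta N_j).$$

By sequential coupling, $\{j:s_j\ne0\}$ then contains a set $\mathcal S=\mathcal S_1\cup\mathcal S_2$ with independent memberships. Here $j\in\mathcal S_1$ has probability $\varepsilon$, and $j\notin\mathcal S_2$ has probability $1/(\theta N_j)$. Since $Y\ge1$, the probability in (11) is at most $\mathbb E[Y;Y>1]$, with $Y$ now evaluated at $\tilde\Sigma_{\mathcal S}$.

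*Step 3: few eigenvalues are small.* Let $n$ be the number of eigenvalues of $\tilde\Sigma_{\mathcal S_1}$ below $\varepsilon_0$. If $n=0$, then $Y=1$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite matrices of size $D$ and norm at most $\lambda$, whose sum has expectation $\succeq\beta I$. The least eigenvalue of the sum is at most $\beta/2$ with probability at most $De^{-\beta/(8\lambda)}$.

Split the deterministic term $\Sigma_{\mathcal I}^{-1}$ into small pieces. Then $\tilde\Sigma_{\mathcal S_1}$ is a sum of independent matrices of rank at most one and norm at most $\lambda$, with expectation $\succeq\varepsilon I$. Pass to $k$-th additive compounds, whose eigenvalues are the sums of $k$ eigenvalues. This operation is linear. The summands still have norm at most $\lambda$, and the expectation is $\succeq k\varepsilon I$. Therefore
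$$\mathbb P(n\ge k)\le m^ke^{-k\varepsilon/(8\lambda)}. \tag{12}$$

*Step 4: each small eigenvalue costs a polynomial factor.* Fix $\mathcal S_1$ with $n\ge1$. Write $\tilde\Sigma_{\mathcal S_1}^{-1/2}\tilde v_j=v_j'+v_j''$, where $v'_j$ is the component in the span of the $n$ exceptional eigenvectors. Then $|v''_j|^2\le\lambda/\varepsilon_0\le1$.

Choose $J\subset\mathcal S_2\setminus\mathcal S_1$ indexing a basis of maximal volume of the span of $\{v'_j:j\in\mathcal S_2\setminus\mathcal S_1\}$. Then $|J|\le n$. By Cramer's rule, each of these vectors has coefficients of modulus at most $1$ in that basis. By (1),
$$v_j^\top\Sigma_{\mathcal S_1\cup J}^{-1}v_j\le n+(n+1)^2\le5m^2\qquad(j\in\mathcal S).$$

Let $A_J$ be the set of $j\in\mathcal I$ for which this quadratic form exceeds $5m^2$. It depends only on $\mathcal S_1$ and $J$, and it is disjoint from $\mathcal S_2$. Moreover $\Sigma_{\mathcal I\setminus A_J}\preceq6m^3\Sigma_{\mathcal S}$. At most $n$ eigenvalues contribute to $Y$, and $\tilde\Sigma_{\mathcal I\setminus A_J}\preceq I$. So (ii) gives
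$$Y\le(6m^3)^{n/2}\big(\det\tilde\Sigma_{\mathcal I\setminus A_J}\big)^{-1/2}\le(6m^3)^{n/2}\prod_{j\in A_J}\theta N_j .$$

For fixed $J$, the probability that $\mathcal S_2$ misses $A_J$ is exactly the reciprocal of the last product. There are at most $(m+1)^n$ sets $J$, so $\mathbb E[Y\mid\mathcal S_1]\le m^{3n}$. With (12),
$$\mathbb E[Y;Y>1]\le\sum_{k\ge1}\big(m^4e^{-\varepsilon(\log m)^2/8}\big)^k=o(1).\qquad∎$$

To pass from most initial states to all of them, we adapt the squaring argument for covering codes (Cohen, 1983).

**Lemma 4.** *Let a measurable set $\mathcal G$ fill at least $3/4$ of $[0,s]^r$, and let $k\ge1$. There are vectors $\xi_i^0,\xi_i^1\in[0,s]^r$, $1\le i\le k$, with the following property. All but a fraction $2^{-2^k}$ of the points $\xi\in[0,s(4r)^{-k}]^r$ satisfy $\xi+\sum_i\xi_i^{\epsilon_i}\in\mathcal G$ for some $\epsilon\in\{0,1\}^k$.*

*Proof.* Let $\vartheta$ be the fraction of the cube outside $\mathcal G$. Choose $\xi^0,\xi^1$ independently and uniformly in $[0,s-s/(4r)]^r$. For $\xi\in[0,s/(4r)]^r$, both $\xi+\xi^0$ and $\xi+\xi^1$ miss $\mathcal G$ with probability at most $(4\vartheta/3)^2\le2\vartheta^2$. So some choice leaves an exceptional fraction of at most $2\vartheta^2$ in the smaller cube. Repeat this $k$ times, starting from $2\vartheta\le1/2$. ∎

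**Lemma 5.** *Let $0<\sigma_1<\min\{\sigma_*,\alpha\}$. There is $C_0$ such that the following holds for all large integers $T$. Let $F\subset[0,T)$ be closed, with $|F|\le T^{4q}$. Let $\rho>0$ on $[-\tau,T)$ satisfy*
$$|\log\rho(t)-\log\rho(s)|\le\langle t-s\rangle/T. \tag{13}$$
*Then there are zoom values $0\le\mu_i\le e^{C_0T}\rho$ and a word $a^0$ on $F$ with this property. For every history $x$ with $|x|\le\rho$, some word $a$ makes the solution with input $\mu(a-a^0)$ satisfy $|z|\le e^{-\sigma_1T}\rho$ on $E:=F\cap[T-\tau,T)$.*

*Proof. Step 1: sharing the task among the actuators.* Rescale the alphabets to have gaps at least $1$. Fix $\sigma_0\in(\sigma_1,\min\{\sigma_*,\alpha\})$. Lemma 2 with $S=\emptyset$ and Assumption 1 give $\mathcal M_{\sigma_0}(P_\emptyset)=1$.

For an ordering $\pi$ of the inputs, let $M_i^\pi$ be the Mahler ratio in Lemma 1(b), with $S$ consisting of $i$ and its predecessors. Given a probability vector $(\omega_i)$, order the inputs by decreasing $\omega_i$. Summation by parts and $\mathcal M_{\sigma_0}(P_S)<N_S$ give $\sum\omega_i\log M_i^\pi<\sum\omega_i\log N_i$. This is the greedy argument of Edmonds (1970). By the minimax theorem there are a distribution on orderings, $\varepsilon\in(0,1/2)$ and $\theta\in(1/2,1)$ with
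$$(1+\varepsilon)^2\exp(\mathbb E\log M_i^\pi)\le\theta N_i\quad\text{for all }i. \tag{14}$$

*Step 2: weights.* Choose $\Lambda>0$ with $\sum_{\gamma>0}|P_\gamma|e^{-\Lambda\gamma}\le\varepsilon$. Take it also so large that the solutions of (4) and of $Py=U$ are bounded by $Ce^{\Lambda t}$ times the supremum of their data. A value at a time $t<T$ depends only on data at distance $O(T)$. By (13), these bounds and that of Assumption 1 therefore also hold relative to $\rho$.

Choose $\delta\in(0,1/4)$ with $2\delta(\Lambda+\sigma_0)<\sigma_0-\sigma_1$. Let $\sigma(t)$ equal $-\Lambda$ for $t\le\delta T$ and $\sigma_0$ for $t\ge2\delta T$, and be affine in between. Put $w(t)=\rho(t)\exp(-\int_0^t\sigma)$. Then
$$\rho e^{-\sigma_0t}\le w\le\rho e^{2\delta(\Lambda+\sigma_0)T-\sigma_0t}. \tag{15}$$

Let $m=T^{4q+1}$, $k=\lceil2\log_2m\rceil+1$ and $T'=T-(k+1)\tau$. For the solution with history $x$ and input $U$, put
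$$L(x,U)=\big(z(t)/(T^{C_1}w(t))\big)_{t\in E}.$$
Since $T-T'=O(\log T)$, inputs after $T'$ are amplified only polynomially. So we can fix $C_1$ such that
$$|z|,|U|\le Tw\text{ on }F\cap[T',T)\quad\Longrightarrow\quad|L(x,U1_{[0,T')})|\le1/T. \tag{16}$$

Let $\mathcal I=(F\cap[0,T'))\times\{1,\dots,p\}$. Let $v_{t,i}$ be the value of $L$ for zero history and the single input $w(t)\mathbf 1_i$ at time $t$.

Take a relation $(y,g)$ whose radius and $\|\cdot\|_{\sigma(t)}$-norms are $O(T^{1/4})$. Suppose that, placed at $t$, it does not reach negative times. On its support, $w(t)/w(t+\gamma)=e^{\sigma(t)\gamma}(1+O(T^{-1/2}))$. Multiplying the relation by $w(t)$ and using (16) gives
$$\Big|\sum_{(s,j)\in\mathcal I}c_{s,j}v_{s,j}\Big|\le\frac1T,\qquad c_{s,j}=(g_j)_{s-t}\frac{w(t)}{w(s)}. \tag{17}$$

*Step 3: the hypotheses of Lemma 3.* For (i), multiply the basic relation of input $i$ by $\phi$ from Lemma 1(a), with $l=\lfloor T^{1/4}\rfloor$. Use the monic $\phi$ when $t\le\delta T$, so that negative times are never reached. In (17), $c$ then differs from the unit vector at $(t,i)$ by at most a negative power of $T$. By (1), hypothesis (i) holds.

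For (ii), fix $\pi$ and use the relations of Lemma 1(b). Let $\theta_0$ exceed the absolute values of their exponents. For $t<\theta_0$ use the basic relation instead, whose input has norm at most $1+\varepsilon$.

Order $\mathcal I$ by $t+\theta_0\operatorname{rank}_\pi(i)$. The relation for $(t,i)$ has coefficient $1$ there and otherwise involves only later indices. By (17) and (1), adding $v_{t,i}$ to a family that contains all later vectors multiplies the determinant by at most $((1+\varepsilon)^2M_i^\pi)^2$.

Insert the elements of $A$ into $\mathcal I\setminus A$ from last to first. This gives
$$\frac{\det\Sigma_{\mathcal I}}{\det\Sigma_{\mathcal I\setminus A}}\le\prod_{(t,i)\in A}\big((1+\varepsilon)^2M_i^\pi\big)^2 .$$
The left side does not depend on $\pi$. Taking the geometric mean over $\pi$ and using (14) proves (ii).

*Step 4: all small histories.* The set $F$ reads $r\le m$ scalar history values, and we set the others to zero. Let $x=\rho\xi$ with $\xi\in[-1/m,1/m]^r$. By (15), the nominal trajectory and input of Assumption 1 are bounded by $Cw/m$. Let $U_\xi$ be the negative of that input, restricted to $[0,T')$. By (16),
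$$|L(\rho\xi,0)-L(0,U_\xi)|\le1/T. \tag{18}$$
By (1), the quadratic form of $\Sigma_{\mathcal I}^{-1}$ at $L(\rho\xi,0)$ is at most $C/m+T^{-2}\le\lambda$.

Lemma 3 and Fubini's theorem now give zoom values $\mu\le mw$ on $[0,T')$ and a vector $b$. For at least $3/4$ of the $\xi\in[0,1/m]^r$, some word satisfies $|L(\rho\xi,\mu a)-b|\le m$.

Apply Lemma 4 to this set, and put $s=m^{-1}(4r)^{-k}$, so that $1/s=e^{O(\log^2T)}$. Since $2^{-2^k}<2^{-mr}$, every $\xi\in[0,s]^r$ is within $2^{-m}$, in each coordinate, of a nonexceptional point. Such a change alters $L$ by $2^{-m}e^{O(T)}\le1$. Hence for every $\xi\in[0,s]^r$ there are $\epsilon$ and $a$ with
$$\Big|L(\rho\xi,\mu a)+\sum_{i\le k}L(\rho\xi_i^{\epsilon_i},0)-b\Big|\le m+1. \tag{19}$$

*Step 5: realizing the $k$ binary choices.* Let $T_i=T'+(i-1)\tau$. Let $y$ solve $Py=U_{\xi_i^1-\xi_i^0}$ with zero history, and put $D_i=P(y1_{[T_i,\infty)})$. This input is supported in $[T_i,T_i+\tau)$ and is bounded by $Ce^{\Lambda T}\rho$. An input $Py$ produces the state $\operatorname{adj}(Q)By$. Therefore $D_i$ and $U_{\xi_i^1-\xi_i^0}$ have the same effect on $E$.

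On $F\cap[T_i,T_i+\tau)$, choose zoom values and two words whose inputs differ by exactly $D_i$. This can be done entry by entry, using two levels of each alphabet. Put $\mu=0$ on $E$.

By (18), choosing between these two words reproduces the $i$-th term of the sum in (19), up to a fixed vector and an error $1/T$. So for a fixed $b'$ and every $\xi\in[0,s]^r$, some word on $F$ satisfies $|L(\rho\xi,\mu a)-b'|\le2m$.

Let $a^0$ be the word for the center of the cube. Subtract its inequality, and multiply the history and the zoom by $2/s$. For every history with $|x|\le\rho$ we obtain a word with $|z|\le8mT^{C_1}w/s$ on $E$. By (15) and the choice of $\delta$, this is at most $e^{-\sigma_1T}\rho$. All zoom values are at most $e^{O(T)}\rho$. ∎

When the travel times are incommensurate, the time axis does not split into finite sets that evolve independently. We therefore leave thin walls between finite blocks uncontrolled, and move the walls from round to round. The marker construction is of the kind used by Gao and Jackson (2015).

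**Lemma 6.** *For $0<\sigma<\min\{\sigma_*,\alpha\}$ there is a schedule such that $\|u_0\|_\infty\le1$ and $U=\mu_*a_*(\cdot,u_0)$ imply $\|u(\cdot,T_*)\|_\infty\le e^{-\sigma T_*}$.*

*Proof.* Fix $\sigma_1\in(\sigma,\min\{\sigma_*,\alpha\})$. There is $C_2>0$ such that, under (13) and for large $T$, a history bounded by $\rho$ and inputs of the size allowed in Lemma 5 give $|z|\le e^{C_2T}\rho$ on $[0,T)$. Fix an integer $n$ with
$$n(\sigma_1-\sigma)>4^q(C_2+\sigma_1).$$
Let $T$ be large, and put $\omega=T^3$ and $\ell=5(n+1)\omega$.

*Markers.* Cut $[-\tau,nT)$ into finitely many intervals, each shorter than every positive $\gamma$ with $\langle\gamma\rangle\le\ell$. Go through them in order, keeping the points at distance more than $\ell$ from all points kept earlier. The kept points are the *markers*. They form a finite union of intervals and are more than $\ell$ apart. Every time in $[-\tau,nT)$ is within distance $\ell$ of a marker. At most $4^q$ markers are within distance $2\ell$ of a given time, since $4^q$ cubes of side $\ell$ cover $[-2\ell,2\ell]^q$.

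*Walls.* For $1\le i\le n$ put $r_i=\ell+5i\omega$. Let $\chi_i(t)$ be the maximum over markers $t'$ of
$$2-|\langle t-t'\rangle-r_i|/\omega,$$
truncated to $[0,1]$. It is a step function, and it is $1/\omega$-Lipschitz for the distance. At a given $t$, a marker contributes to at most one $\chi_i$, and only if it is within distance $2\ell$. Thus $\sum_i\chi_i\le4^q$. Define
$$\rho_1=\sqrt q,\qquad\rho_{i+1}=\rho_i\exp\big(-\sigma_1T+(C_2+\sigma_1)T\chi_i\big).$$
For large $T$ all $\rho_i$ satisfy (13).

*Rounds.* Let $\tilde z$ be the solution with the given history and input $\mu(a-a^0)$. We arrange inductively that $|\tilde z|\le\rho_{i+1}$ on $[iT-\tau,iT)$. This holds for $i=0$.

In round $i$, consider the times in $[iT-\tau,iT)$ with $\chi_i<1$, and join two of them if their distance is at most $\omega$. Each component contains a point within distance $\ell$ of a marker. It cannot cross the shell of radii $r_i\pm\omega$ around that marker, where $\chi_i=1$.

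Let $F$ be the closure of a component, with the origin of time moved to $(i-1)T$. It lies within distance $O(T)<\omega/2$ of the component. These blocks are therefore disjoint, and $|F|\le(4\ell+1)^q\le T^{4q}$.

Apply Lemma 5 to each block with $\rho=\rho_i$, and put $\mu=0$ elsewhere. Lemma 5 gives the required bound where $\chi_i<1$. The definition of $C_2$ gives it where $\chi_i=1$.

*Regularity.* The conclusion of Lemma 5 depends only on the shape of $F$ up to translation, on its subset $E$, and on the values of $\rho_i$ on $F$ and at the history times it reads. There are finitely many such types. For each type, fix one pair $(\mu,a^0)$, and always select the first successful word in a fixed order.

The type of the block containing $t$, and the position of $t$ in it, are determined by finitely many translates of step functions. Hence $\mu$ and $a^0$ are step functions independent of $u_0$. The word $a(t)$ is a Borel function of $t$ and of finitely many history values, as a schedule requires.

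*Removing the reference.* The true input is $\mu a$. So $z=\tilde z+\operatorname{adj}(Q)By^0$, where $Py^0=\mu a^0$ with zero history. On $[nT,nT+2\tau)$ apply the step input $P(y^01_{[0,nT)})$. It has the form $\mu a$, because each alphabet contains both signs.

The second term of $z$ then vanishes from time $nT+\tau$ on, while $\tilde z$ evolves freely. With $T_*=nT+2\tau$ and $T$ large,
$$\|u(\cdot,T_*)\|_\infty\le C\exp\big(-n\sigma_1T+4^q(C_2+\sigma_1)T\big)\le e^{-\sigma T_*}.\qquad∎$$

*Proof of Theorem 1.* (a) On each period, (7) defines a bounded measurable input from the state at the start of the period. Changing that state on a null set changes the input only on a null set. The method of steps gives a unique solution of (4). Lemma 6 gives $\beta_{j+1}\le e^{-\sigma T_*}\beta_j$, and the state is at most $C\beta_j$ within the period. This proves (5). The zoom switches on a fixed periodic discrete set, so it has a dwell time.

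(b) If $\sigma>\sigma_*$, strict monotonicity gives $\mathcal M_\sigma(P_S)>N_S$ for some $S$, and Lemma 2 applies. By continuity, (9) is equivalent to $\sigma_*>0$. This proves the stated equivalence.

(c) Necessity follows from (b) with $X_0=0$. For sufficiency, take $\sigma<\sigma'<\min\{\sigma_*,\alpha_f\}$ and a schedule with rate $\sigma'$.

By (8), $\bar u(1,t)=Bb_0\kappa(\hat X(h_s\lfloor t/h_s\rfloor))$. So $c$ is a step function, and it switches on a $T_*$-periodic discrete set. By (a), $u-\bar u$ decays at rate $\sigma'$. The predictor therefore satisfies
$$\dot{\hat X}=f\big(\hat X,\ \kappa(\hat X(h_s\lfloor t/h_s\rfloor))+v(t)\big),\qquad|v(t)|\le Ce^{-\sigma't}\|u_0\|_\infty .$$

Choose a multiple $T_1$ of $T_*$ over which the nominal flow shrinks norms by the factor $\tfrac12e^{-\sigma'T_1}$. Put $E_j=|\hat X(jT_1)|$ and $V_j=e^{-\sigma'jT_1}\|u_0\|_\infty$. On $[jT_1,(j+1)T_1]$, Gronwall's lemma bounds $\hat X$ and its derivative by $C(E_j+V_j)$, with $C$ independent of $h_s$. A second application bounds the deviation from the nominal flow by $C(h_sE_j+V_j)$.

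For small $h_s$ we get $E_{j+1}\le e^{-\sigma'T_1}E_j+CV_j$. Also $|X|\le C(|X_0|+\|u_0\|_\infty)$ on $[0,\tau_1]$. Thus $\hat X$, $X$, $\bar u$ and $u$ all decay at rate $\sigma$. ∎

## 4. Extension to Uncertain Transport Speeds

The schedule above relies on knowing which material points will meet at the boundary. We now let the speeds fluctuate, and let each actuator act on its own line:
$$\partial_tu_i=\frac{1+\delta_i(t)}{\tau_i}\,\partial_xu_i,\qquad u(1,t)=\varphi(u(0,t))+U(t),\qquad|\delta_i(t)|\le\varepsilon<1. \tag{20}$$
We allow $N_i=1$, which covers a line without an actuator. A controller is *causal* if $U$ on $[0,t)$ depends only on $u_0$ and on $\delta$ restricted to $[0,t)$. Let $\varrho$ be the spectral radius of the matrix $(|K_{ij}|/N_i)$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$.*

*(a) Suppose $\varrho<1$, and let $\varphi$ be continuous with $|\varphi_i(v)|\le\sum_j|K_{ij}||v_j|$. Then uniform zooming quantizers with $N_i$ levels achieve (5) for some $\sigma>0$, uniformly over all measurable $\delta$.*

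*(b) Suppose $\varrho\ge1$ and $\varphi(v)=Kv$. Then no causal $N$-level controller achieves (5) with $\sigma>0$ uniformly over smooth $\delta$, even for sinusoidal initial states.*

Part (b) rests on the next lemma. Its idea, that varying speeds can align unfavorable values, is familiar from uncontrolled systems (Coron and Nguyen, 2015).

Let $\xi_i(t)=\int_0^t\delta_i$, and label material points by writing $u_i(x,t)=\zeta_i(t+\xi_i(t)+x\tau_i)$. The boundary condition becomes
$$\zeta_i(t+\xi_i(t)+\tau_i)=\sum_jK_{ij}\zeta_j(t+\xi_j(t))+U_i(t). \tag{21}$$
If $\varrho\ge1$, the Perron–Frobenius theorem gives $w\ge0$ with $\max_i w_i=1$ and $\sum_j|K_{ij}|w_j\ge N_iw_i$. Call an interval of labels *$\Delta$-rich* for line $i$ if the $\Delta$-neighborhood of the essential range of $\zeta_i$ on it has measure at least $w_i$. Put $\bar K=1+2\max_i\sum_j|K_{ij}|$.

**Lemma 7.** *For all $C,\Delta>0$ there is $R\ge1$ with the following property. Let $I$ be an interval of length at least $R\eta$. Suppose that on $I$ all $\zeta_j$ are given and bounded by $C$, and that every subinterval of length $\eta$ is $\Delta$-rich for every line. Then there is a smooth $\xi$, compactly supported in the interior of $I$ and with $|\xi_j'|\le\varepsilon$, such that the following holds. Whenever $U_i$ takes at most $N_i$ values on $I$, the interval $I+\tau_i$ is $\bar K\Delta$-rich for line $i$.*

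*Proof.* Cover $[-C,C]$ by $n$ disjoint bins of length $\Delta$. The *type* of a time $t$ lists, for each $j$, the bins that $\zeta_j$ visits with positive measure on $[t,t+\eta]$. There are at most $2^{nq}$ types.

For large $R$ we can therefore find $n^q$ times of one type, at least $8\eta/\varepsilon$ from each other and from the ends of $I$. Let $Y_j$ be the essential range of $\zeta_j$ on $[t,t+\eta]$ for one of these times.

To each choice of one visited bin per line, assign its own time $t$ among them. Choose $\xi_j(t)\in(0,\eta)$ so that $t+\xi_j(t)$ is a density point of the set where $\zeta_j$ lies in the chosen bin. Realize these values by disjoint smooth bumps of slope at most $\varepsilon$. The maps $t\mapsto t+\xi_j(t)$ are diffeomorphisms of $I$. So every combination of visited bins occurs at the outflow on a set of times of positive measure.

Let $Y_i'$ be the essential range of $\zeta_i$ on $I+\tau_i$. By (21), the set $\sum_jK_{ij}(Y_j+[-\Delta,\Delta])$ is covered by $N_i$ translates of $Y_i'+[-\bar K\Delta,\bar K\Delta]$. By the Brunn–Minkowski inequality on the line, its measure is at least $\sum_j|K_{ij}|w_j\ge N_iw_i$. ∎

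*Proof of Theorem 2.* (a) Choose $\bar w>0$ and $\theta\in(0,1)$ with $\sum_j|K_{ij}|\bar w_j\le\theta N_i\bar w_i$. Suppose $|u_i|\le\beta\bar w_i$ for all $i$ at some time, and set $\mu_i=\theta\beta\bar w_i$. Let $U_i$ be the point of
$$\mu_i\{-(N_i-1),-(N_i-3),\dots,N_i-1\}$$
nearest to $-\varphi_i(u(0,t))$, with a fixed rule for ties.

Since $|\varphi_i|\le N_i\mu_i$, the inflow satisfies $|u_i(1,t)|\le\mu_i$. The method of steps gives a unique solution and preserves these bounds. After time $\max_i\tau_i/(1-\varepsilon)$ every line has been refilled, and we replace $\beta$ by $\theta\beta$. Starting from $\beta=\max_i\|u_{0,i}\|_\infty/\bar w_i$ gives (5).

(b) Suppose (5) holds. Let $b=\min_i\tau_i$, and choose $n$ with $Ce^{-\sigma nb}<1/4$. Put $\Delta_k=\bar K^{k-n}/4$ and $u_{0,i}(x)=\sin(2\pi x\tau_i/\eta_0)$, where $\eta_0$ is small. Then $|\zeta_i|\le C$ for every admissible $\delta$.

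We construct $\xi$ on successive windows of length $b$, vanishing near their ends. We maintain the following property: for each $i$, every interval of length $\eta_k$ in $[0,kb+\tau_i)$ is $\Delta_k$-rich for line $i$. It holds for $k=0$.

Assume it holds for $k$. By causality, all $\zeta_j$ are already determined on $[kb,(k+1)b)$. Divide this window into equal cells of length $\ell_k\in[R_k\eta_k,2R_k\eta_k]$, where $R_k$ is given by Lemma 7 for $C$ and $\Delta_k$. Choose $\xi$ on each cell by that lemma.

If $2\ell_k$ is less than the dwell time $h$, then one of any two adjacent cells has no switching time in its interior. Its translate by $\tau_i$ is $\Delta_{k+1}$-rich for line $i$. An interval of labels of length $\eta_{k+1}:=4\ell_k$ contains either two adjacent translated cells or an old interval of length $\eta_k$. This proves the property for $k+1$.

The $R_k$ do not depend on $\eta_0$. So $\eta_0$ can be chosen small enough that the cells exist and $\eta_k<\min\{h,b\}$ for all $k\le n$. At time $nb$, a line with $w_i=1$ carries a $\tfrac14$-rich interval. Hence $\|u(\cdot,nb)\|_\infty\ge1/4$, a contradiction. ∎

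**Example.** Take ten lines with arbitrary travel times, $B=I$, and all $K_{ij}=100$. If some $j\notin S$, the columns of $[Q\ B_{S^c}]$ generate the all-ones vector and hence all of $\mathcal R^{10}$, so $P_S=1$. For the full set, $P=1-100\sum_je_{\tau_j}$ and $\mathcal M_0(P)\le1001<2^{10}$. By Theorem 1, ten relays stabilize the network.

If the speeds may fluctuate, by however little, then $\varrho=100\sum_i1/N_i$. By Theorem 2, identical actuators need exactly 1001 levels each.

## 5. Conclusions

With known speeds and a nominal linear feedback, finite-valued actuators stabilize a linear transport network exactly when the subset inequalities (9) hold. Under Assumption 2, a globally Lipschitz plant in cascade requires no additional levels. With uncertain speeds and each actuator on its own line, the exact condition is $\varrho<1$, and rounding attains it.

We have not obtained explicit schedules with moderate overshoot. We have also not determined the region under uncertain speeds for a general input matrix, or the corresponding regions for quantized state measurements.
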